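\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\sect}[1]{\vspace{.2in}\noindent\textbf{#1}\par\nopagebreak\noindent}
\newcommand{\subsect}[1]{\vspace{.2in}\noindent\textsf{#1}\par\nopagebreak\noindent}
\begin{document}

\begin{center}
{\Large A Sharp Limit on the Number of Change Points for Jointly Normal Estimation of Changes in Linear Models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract} When the coefficients of a linear model change at unknown points, one would like to estimate the changes as well as if those points were known. Shi, Wu and Jin (2011) obtained a joint normal limit of this kind for a bounded number of changes of fixed size. In this article we determine how far such a theorem can be extended. Suppose that $n$ observations contain $K$ comparably spaced, detectable changes whose sizes are of order $\kappa=O(1)$. We prove that the whole vector of changes can be estimated with asymptotically normal error and the known-location covariance if and only if $K=o\{(n\kappa^2)^{2/3}\}$. For changes of fixed size this means $K=o(n^{2/3})$, whereas least squares already fails when $K$ is of order $n^{1/2}$. The full range is attained in $O(n)$ time by segmenting the data and giving signed weights to the segments near each change point. The errors need only four moments. For bounded $K$ two moments suffice, no initial estimator has to be assumed, and the admissible segment length grows from $o(\sqrt n)$ to $o(n)$.

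\sect{1. Introduction}
When a linear model is fitted to a long data sequence, its coefficients seldom stay the same from beginning to end. One then asks how many change points there are, where they lie, and by how much the coefficients change. This paper concerns the last question. Since longer sequences tend to contain more change points, we let their number grow with the sample size.

Shi, Wu and Jin (2011) cut the data into segments of length $m$ and applied the adaptive LASSO to the differences between neighbouring segments. Their main result, Theorem 3, gives the joint asymptotic normality of the estimated changes, as if the change points were known (see Remark 3 below). It requires a bounded number of changes of fixed size, $m=o(\sqrt n)$, and an initial estimator that already singles out the segments containing change points. The procedure was developed further by Jin, Wu and Shi (2016). Similar limits hold for least squares refitted between estimated change points, see Bai and Perron (1998) and Qian and Su (2016), although they can mislead when a change is small (Elliott and M\"uller (2014)). For a growing number of mean changes, optimal rates of detection and localization are known (Cho and Kirch (2022), Verzelen, Fromont, Lerasle and Reynaud-Bouret (2023)). We know of no earlier result that determines for how many changes the joint normal limit can hold.

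Consider a linear model with $K\geqslant1$ change points $0=a_0<a_1<\cdots<a_K<a_{K+1}=n$:
\begin{equation}
y_i=x_i^T\beta_k+\varepsilon_i,\qquad a_k<i\leqslant a_{k+1},\quad k=0,\ldots,K. \label{model}
\end{equation}
The predictors $x_i$ are nonrandom and have fixed dimension $q$. The unknown $K$, $a_k$ and $\beta_k$ may depend on $n$, as may the predictors. We call $(a_k,a_{k+1}]$ the $k$th regime and denote its length by $n_k$. The target is $\delta=(\delta_1^T,\ldots,\delta_K^T)^T$, where $\delta_k=\beta_k-\beta_{k-1}\neq0$.

An oracle who knows the change points would fit each regime by least squares. The resulting $\beta_k^*$ are independent with covariances $\sigma^2\Gamma_k^{-1}$, where $\sigma^2$ is the error variance and $\Gamma_k=\sum_{a_k<i\leqslant a_{k+1}}x_ix_i^T$. Let $\delta^*$ be the vector of their differences and $V_n=\Cov(\delta^*)$. For an estimator $\hat\delta$, we ask whether
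\[U_n=V_n^{-1/2}(\hat\delta-\delta)\]
is approximately standard normal. (Put $U_n=0$ if $\hat\delta$ has the wrong dimension.) As the dimension grows, a distance must be specified. We use
\begin{equation}
\mD(U_n)=\sup_{\Pi,c,x}\big|P\{\|\Pi(U_n-c)\|\leqslant x\}-P\{\|\Pi(G-c)\|\leqslant x\}\big|, \label{dist}
\end{equation}
where $G\sim N(0,I_{Kq})$, $\Pi$ runs over orthogonal projections, $c$ over vectors and $x$ over positive numbers. Thus $\mD(U_n)\to0$ means that the Wald statistic formed with $V_n$ for any linear hypothesis on $\delta$ has its usual central or noncentral chi-square law in the limit. For fixed $K$, it is equivalent to $U_n\to_dN(0,I_{Kq})$.

For comparably spaced changes of fixed size, we find that $\mD(U_n)\to0$ is attainable exactly when $K=o(n^{2/3})$. The informal reason is as follows. Least squares selects locations that make the changes look large. The resulting biases add up and become visible when $K$ is of order $\sqrt n$, but they can be removed. What cannot be removed is the loss of a few observations at each unknown location. This inflates variances by a fraction of order $K/n$, and in dimension $Kq$ an inflation of order $K^{-1/2}$ is visible. The exponents $1/2$ and $2/3$ also occur in the work of Portnoy (1988) on regular exponential families, which does not cover change point models.

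Section 2 constructs the estimator and states its properties and the converse. Section 3 gives the algorithm, and Section 4 concludes. The proofs are in the Appendix.

In what follows, $I(\cdot)$ is an indicator, $\sgn(0)=0$, and empty products equal one. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_\nu=(E\|X\|^\nu)^{1/\nu}$. The relation $j\equiv r$ means that $j$ and $r$ have the same parity. The letter $C$ denotes positive constants that depend on neither $n$ nor $k$, and inequalities are asserted for large $n$.

\sect{2. Segmentation and Estimation of the Changes}
As in Shi, Wu and Jin (2011), we divide the data into $p=\lfloor n/m\rfloor$ consecutive segments. The first has length in $[m,2m)$ and the others have length $m$. Let $Q_r$ be the sum of $x_ix_i^T$ over segment $r$, and let $z_r$ be the least squares estimate from that segment. Let $r_k$ be the segment containing observation $a_k$, $1\leqslant k\leqslant K$, and put
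\[r_0=0,\qquad r_{K+1}=p+1,\qquad N_k=n_k/m,\qquad L=\lceil\log_2p\rceil .\]
Besides $m=m_n$, the method uses a threshold $\lambda=\lambda_n$. We make three assumptions.

\noindent{\bf Assumption C1.}\quad There are constants $h_0\in\mathbb N$ and $b_1,b_2>0$ such that $b_1I_q\leqslant h^{-1}\sum_{i=t+1}^{t+h}x_ix_i^T\leqslant b_2I_q$ whenever $h\geqslant h_0$ and $0\leqslant t\leqslant n-h$.

\noindent{\bf Assumption C2.}\quad The errors are i.i.d., with a fixed law having mean $0$, variance $\sigma^2>0$ and $E|\varepsilon_1|^\nu<\infty$, where $\nu\in[2,4]$.

\noindent{\bf Assumption C3.}\quad $h_0\leqslant m\leqslant n$, $\sqrt m\,\lambda\to\infty$, $\min_k\|\delta_k\|>2\lambda$, and $\min_kN_k/\log(2n/m)\to\infty$.

\emph{Remark 1.} Assumption C1 is weaker than the convergence of these averages to a matrix $W>0$, which Theorem 3 of Shi, Wu and Jin (2011) assumes. It implies $\|x_i\|^2\leqslant b_2h_0$. Assumption C2 with $\nu=2$ is their error assumption. Assumption C3 allows vanishing or unbounded changes and regimes of very different lengths.

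\subsect{2.1. Preliminary estimates by medians}
Form $\lfloor p/L\rfloor$ groups, the $j$th consisting of the segments $(j-1)L<r\leqslant jL$. Let $\mu_j$ be the coordinatewise median of the $z_r$ in group $j$. Flag an interior group $j$ if
\begin{equation}
\|\mu_{j+1}-\mu_{j-1}\|>\lambda. \label{flag}
\end{equation}
This combines the median-of-means device (Nemirovsky and Yudin (1983)) with the comparison of segments two apart used by Shi, Wu and Jin (2011).

Let $\hat K$ be the number of maximal runs of flagged groups. If the $k$th run starts at $j$, set $\tilde r_k=jL$ and define the window $T_k=\{r:|r-\tilde r_k|\leqslant2L\}$. Removing the windows from $\{1,\ldots,p\}$ leaves gaps numbered $0,\ldots,\hat K$. Let $\tilde\beta_k$ be the average of the $z_r$ in gap $k$, and let $\tilde\delta_k=\tilde\beta_k-\tilde\beta_{k-1}$.

\emph{Lemma 1.} Under Assumptions C1--C3, there are random variables $\eta_0,\ldots,\eta_K$ with $\|\eta_k\|_\nu\leqslant CN_k^{-1/2}$ such that, with probability tending to one,
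\[\hat K=K,\qquad\max_{1\leqslant k\leqslant K}|\tilde r_k-r_k|\leqslant L,\qquad\sqrt m\,\|\tilde\beta_k-\beta_k\|\leqslant\eta_k\quad\mbox{for all }k.\]

\subsect{2.2. Estimate $\{\delta_k\}$ by least squares with signed weights}
Discarding the windows would waste about $4L$ segments per change point. We can afford only a bounded number, so the windows must be used, and in a way that creates no bias. For $j\in T_k$, define
\begin{equation}
\xi_j=\frac{(z_j-\tilde\beta_{k-1})^T\tilde\delta_k}{\|\tilde\delta_k\|^2},\qquad
\psi_j=\frac{\|z_j-\tilde\beta_{k-1}\|-\|z_j-\tilde\beta_k\|}{\|\tilde\delta_k\|}\in[-1,1]. \label{scores}
\end{equation}
The pair $(\xi_j,\psi_j)$ is typically near $(0,-1)$ before the change point and near $(1,1)$ after it. For $r\in T_k$, let $w_r$ be the probability distribution on $T_k$ given by
\begin{equation}
w_r(t)\propto\exp\Big\{2\sum_{j\in T_k,\ j\not\equiv r}\sgn(j-t)\psi_j\Big\}, \label{w}
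\end{equation}
and put
\begin{equation}
\pi_r^+=\sum_{t\in T_k}w_r(t)\Big[1-\prod_{\substack{t<j<r\\ j\equiv r}}(1-\xi_j)\Big],\qquad
\pi_r^-=\sum_{t\in T_k}w_r(t)\Big[1-\prod_{\substack{r<j<t\\ j\equiv r}}\xi_j\Big]. \label{pi}
\end{equation}
The weight $\pi_{k,r}$ of segment $r$ in regime $k$ is $\pi_r^+$ on $T_k$, one on gap $k$, $\pi_r^-$ on $T_{k+1}$, and zero elsewhere. Our estimators are
\begin{equation}
\hat Q_k=\sum_r\pi_{k,r}Q_r,\qquad\hat\beta_k=\hat Q_k^{-1}\sum_r\pi_{k,r}Q_rz_r,\qquad\hat\delta_k=\hat\beta_k-\hat\beta_{k-1}. \label{est}
\end{equation}
If a gap is empty or a division is impossible, all estimates are set to zero.

\emph{Remark 2.} Exponential weighting of candidate locations is familiar from Bayes-type estimation (Ibragimov and Has'minskii (1981), Casini and Perron (2022)). Splitting by parity was used for change points by Zou, Wang and Li (2020). The additional ingredient here is the products in (\ref{pi}). If the true coefficients are used in (\ref{scores}), a segment on the wrong side of the change point, or straddling it, receives a weight whose mean is exactly zero. For this to be possible, the weights must be allowed to be negative.

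To make this precise, fix $1\leqslant k\leqslant K$ and an integer $0\leqslant l\leqslant L$. We evaluate (\ref{scores})--(\ref{pi}) on a general \emph{input}, which consists of vectors $z_r',\beta_{k-1}',\beta_k'$ and an integer interval $T$, in place of $z_r,\tilde\beta_{k-1},\tilde\beta_k$ and $T_k$. For $0\leqslant\eta\leqslant1$, an input is \emph{$\eta$-admissible} if its vectors are within $\eta/\sqrt m$ of $z_r,\beta_{k-1},\beta_k$ respectively, and
\[\{r:|r-r_k|\leqslant l\}\subset T\subset\{r:|r-r_k|\leqslant3L\}.\]
Put $\chi_r^+=I(r>r_k)$, $\chi_r^-=I(r<r_k)$, and
\[\rho^+=\frac1{\sqrt m}\sum_{r\in T}(\pi_r^+-\chi_r^+)Q_r(z_r'-\beta_k),\qquad
\rho^-=\frac1{\sqrt m}\sum_{r\in T}(\pi_r^--\chi_r^-)Q_r(z_r'-\beta_{k-1}).\]
Let $\rho_{k,l}^\pm$ be their values at the \emph{exact input}, namely $z_r,\beta_{k-1},\beta_k$ and $T=\{r:|r-r_k|\leqslant l\}$. These values depend only on the $z_r$ with $|r-r_k|\leqslant l$.

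\emph{Lemma 2.} Under Assumptions C1--C3, $E\rho_{k,l}^\pm=0$. Moreover, there is a random variable $M_{k,l}$, with $\|M_{k,l}\|_\nu\leqslant C$ uniformly in $l$, such that simultaneously for all $\eta\in[0,1]$ and all $\eta$-admissible inputs,
\[\|\rho^\pm\|+\sum_{r\in T}|\pi_r^\pm-\chi_r^\pm|\leqslant M_{k,l},\qquad
\|\rho^\pm-\rho_{k,l}^\pm\|\leqslant(\eta+2^{-l})M_{k,l}.\]

For $0\leqslant k\leqslant K$, let $\bar Q_k=\sum_{r_k<r<r_{k+1}}Q_r$ and $B_k=\sigma^{-1}\Gamma_k^{1/2}(\hat\beta_k-\beta_k)$. Define
\[Z_k=\frac1\sigma\bar Q_k^{-1/2}\sum_{r_k<r<r_{k+1}}Q_r(z_r-\beta_k),\qquad
R_k=\frac{\sqrt m}\sigma\bar Q_k^{-1/2}(\rho_{k,L}^++\rho_{k+1,L}^-).\]
Here and below, quantities attached to nonexistent change points or regimes are zero. Stack these vectors into $B$, $Z$ and $R$. Our condition on the number of change points is
\begin{equation}
\sum_{k=0}^K(m/n_k)^{\nu/2}\to0. \label{growth}
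\end{equation}

\emph{Lemma 3.} Under Assumptions C1--C3 and (\ref{growth}), $\|B-Z-R\|\to_p0$.

The vector $R$ need not be small. Its squared length can be of order $\sum_km/n_k$, which may diverge. The next two theorems show that it nevertheless leaves the limiting law unchanged.

\emph{Theorem 1.} Under Assumptions C1--C3 and (\ref{growth}), $P(\hat K=K)\to1$, and for every sequence of nonrandom unit vectors $v_n$,
\[v_n^TV_n^{-1/2}(\hat\delta-\delta)\to_dN(0,1).\]

\emph{Theorem 2.} Suppose that Assumptions C1--C3 hold with $\nu=4$ and that $\sum_{k=0}^K(m/n_k)^2\to0$.
\begin{enumerate}
\item[(a)] Then $\mD(U_n)\to0$.
\item[(b)] If the errors are normal, then on an enlarged probability space there are $G_n\sim N(0,I_{Kq})$ such that $\|V_n^{-1/2}(\hat\delta-\delta)-G_n\|\to_p0$.
\end{enumerate}

\emph{Remark 3.} In the setting of Shi, Wu and Jin (2011), $K$ and the $\delta_k$ are fixed, and $a_k/n\to\tau_k$ with $0<\tau_1<\cdots<\tau_K<1$. Take $\nu=2$ and $\lambda=m^{-1/4}$. Theorem 1 gives $\sqrt n(\hat\delta-\delta)\to_dN(0,\lim nV_n)$ for every $m\to\infty$ with $m=o(n)$, without any assumption on an initial estimator. The covariance printed in their Theorem 3 omits the columns of the unknown baseline coefficient. For $K=1$ it is $\sigma^2W^{-1}/(1-\tau_1)$, while even the oracle has $\sigma^2W^{-1}/\{\tau_1(1-\tau_1)\}$. We read their theorem with those columns restored.

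\subsect{2.3. The number of change points cannot be increased}
Put $\bar n=n/(K+1)$. For $K=K_n$ and $\kappa=\kappa_n>0$, let $\Theta_n$ be the set of parameters in (\ref{model}) with $K$ change points such that $\bar n/2\leqslant n_k\leqslant2\bar n$ and $\kappa\leqslant\|\delta_k\|\leqslant3\kappa$ for all $k$. We suppose that
\begin{equation}
\kappa=O(1),\qquad\bar n\kappa^2/\log(2K)\to\infty. \label{detect}
\end{equation}
The second condition places the changes above the detection boundary (see Verzelen et al.\ (2023)), so the obstruction below is not a failure to find them.

\emph{Theorem 3.} Assume C1, (\ref{detect}) and i.i.d.\ $N(0,\sigma^2)$ errors. Let $\check\delta$ be any estimator, which may use $K$, $\kappa$ and $\sigma$. If $\sup_{\Theta_n}\mD\{V_n^{-1/2}(\check\delta-\delta)\}\to0$, then
\begin{equation}
K=o\{(n\kappa^2)^{2/3}\}. \label{sharp}
\end{equation}
This remains true if only $\Pi=I_{Kq}$ is allowed in (\ref{dist}).

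\emph{Corollary 1.} Assume C1 and (\ref{detect}). There is an estimator with $\sup_{\Theta_n}\mD(U_n)\to0$ for every error law satisfying C2 with $\nu=4$ if and only if (\ref{sharp}) holds.

The last result shows that the usual refitting does not reach this range, even when it is told $K$ and the approximate locations.

\emph{Proposition 1.} Let $q=1$, $x_i=1$, $\beta_k=(-1)^k$ and $a_k=k\bar n$, with $\bar n$ an integer, $K$ odd and i.i.d.\ $N(0,1)$ errors. Let $h\geqslant1$ satisfy $h^2\log n=o(\bar n)$. Let $\check a$ minimize the residual sum of squares over all locations $t$ with $\max_k|t_k-a_k|\leqslant h$, and estimate $\delta$ by the differences of the fitted means. If $\liminf K/\sqrt n>0$, the normal limit in Theorem 1 fails for this estimator for some $v_n$.

\emph{Remark 4.} Proposition 1 also applies to unrestricted least squares whenever it locates all change points to within $h$ with probability tending to one. Theorem 3 concerns joint normality. We do not claim that (\ref{sharp}) is necessary for a single contrast.

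\sect{3. Multiple change estimation algorithm}
For given $m$ and $\lambda$, the estimator is computed as follows.

\noindent\emph{Step 1.} Compute $Q_r$ and $z_r$ for $r=1,\ldots,p$.

\noindent\emph{Step 2.} Compute the group medians and apply (\ref{flag}). If no group is flagged, report no change point and stop. Otherwise form the windows and the $\tilde\beta_k$.

\noindent\emph{Step 3.} In each window, compute (\ref{scores}). Obtain the two distributions (\ref{w}), one for each parity, by cumulative sums.

\noindent\emph{Step 4.} Set $\pi_r^+=0$ at the first two indices of the window, and continue by
\[\pi_{r+2}^+=(1-\xi_r)\pi_r^++\xi_r\sum_{t<r}w_r(t).\]
Obtain $\pi_r^-$ in the same way from the other end, with $1-\xi_r$ in place of $\xi_r$.

\noindent\emph{Step 5.} Report $\hat K$ and the estimates (\ref{est}).

\emph{Remark 5.} Step 1 takes $O(n)$ operations. With linear-time selection of medians, the other steps take $O(n/m)$. The algorithm does not use $K$, $\sigma$ or the error law, but the choice of $m$ and $\lambda$ must respect Assumption C3 and (\ref{growth}). A choice for $\Theta_n$ is given in Appendix A.7.

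\sect{4. Conclusion}
Joint normality with the oracle covariance extends from a bounded number of changes to $K=o\{(n\kappa^2)^{2/3}\}$ changes, and no estimator takes it further. A single segmentation and a linear amount of computation suffice to cover this range, provided that the segments near each change point are weighted so as to remove the bias. We have not treated dependent errors or a data-driven choice of $m$, and we have not studied finite-sample performance.

\sect{Appendix}
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}%
Put $e_r=\sqrt m(z_r-Ez_r)$. These vectors are independent and centred. By Assumption C1 and the Marcinkiewicz--Zygmund inequality, $\|e_r\|_\nu\leqslant C$. We have $Ez_r=\beta_k$ for $r_k<r<r_{k+1}$. Also $Ez_{r_k}=\beta_{k-1}+Q_{r_k}^{-1}Q\delta_k$ for a matrix $0\leqslant Q\leqslant Q_{r_k}$, so $Ez_{r_k}$ is within $C\|\delta_k\|$ of both $\beta_{k-1}$ and $\beta_k$. By Assumption C3, $L=o(\min_kN_k)$.

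\subsect{A.1. Proof of Lemma 1}
Consider a group $j$ contained in regime $k$. By Chebyshev's inequality, a given coordinate of $z_r-\beta_k$ exceeds $\lambda/(2\sqrt q)$ in absolute value with probability at most $\alpha=C/(m\lambda^2)\to0$. If the same coordinate of $\mu_j-\beta_k$ exceeds this bound, then at least $L/2$ segments of the group do so. This has probability at most $2^L\alpha^{L/2}$. Since $p\leqslant2^L$, all such groups satisfy $\|\mu_j-\beta_k\|\leqslant\lambda/2$ outside an event of probability at most $q(16\alpha)^{L/2}\to0$.

Suppose that they do, and let $j_k$ be the group containing $r_k$. Then $j_k$ is flagged because $\|\delta_k\|>2\lambda$. No group at distance two or more from all the $j_k$ is flagged. Hence $\hat K=K$, the $k$th run starts at $j_k-1$ or $j_k$, and $|\tilde r_k-r_k|\leqslant L$.

Gap $k$ is then an interval of at least $N_k/2$ indices inside $(r_k,r_{k+1})$. We may therefore take
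\[\eta_k=\frac4{N_k}\max_{r_k<r<r_{k+1}}\Big\|\sum_{r_k<j\leqslant r}e_j\Big\|.\]
The Doob and Marcinkiewicz--Zygmund inequalities give $\|\eta_k\|_\nu\leqslant CN_k^{-1/2}$.\hfill$\Box$

\subsect{A.2. Proof of Lemma 2}
Reversing the order of the segments and exchanging the two regimes turns $(\xi_j,\psi_j)$ into $(1-\xi_j,-\psi_j)$ and $\rho^-$ into $\rho^+$. So we treat $\rho^+$ only and drop the superscript. Renumber the segments so that $r_k=0$. All indices run over $[-3L,3L]$. Quantities computed from an $\eta$-admissible input carry a prime, and those computed from the exact vectors do not. The distributions $w_r$ and $w_r'$ are extended by zero outside their windows. Write
\[\phi_r(t)=1-\prod_{t<j<r,\ j\equiv r}(1-\xi_j),\qquad\mbox{so that}\qquad\pi_r-\chi_r=\sum_tw_r(t)\{\phi_r(t)-\chi_r\}.\]

\emph{The mean.} For the exact input, $w_r(t)$, $\phi_r(t)$ and $z_r$ depend on disjoint sets of segments and are therefore independent. If $r>0$, then $E(z_r-\beta_k)=0$. If $r\leqslant0$, every $\xi_j$ in $\phi_r(t)$ has $j<0$ and mean zero, so $E\phi_r(t)=0=\chi_r$. In both cases the $r$th term of $\rho_{k,l}$ has mean zero.

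\emph{The scores.} Let $s=\sqrt m\|\delta_k\|$, which tends to infinity uniformly in $k$. Put $\zeta_j=C_1(1+\|e_j\|)/s$ for a sufficiently large constant $C_1$. We have
\[\|\beta_k'-\beta_{k-1}'-\delta_k\|\leqslant(2\eta/s)\|\delta_k\|,\qquad\|z_j-\beta_{k-1}\|\leqslant(C+\|e_j\|/s)\|\delta_k\|.\]
It follows from (\ref{scores}) and the triangle inequality that
\begin{align}
|\xi_j'-\xi_j|&\leqslant\eta\zeta_j,&|\psi_j'-\psi_j|&\leqslant C\eta/s&&\mbox{for all }j,\label{s1}\\
|\xi_j-I(j>0)|&\leqslant\zeta_j,&\sgn(j)\psi_j'&\geqslant1-\min(2,\zeta_j)&&\mbox{for }j\neq0.\label{s2}
\end{align}
The last inequality holds for $\psi_j$ too. Also $|1-\xi_j|\leqslant u_j+\zeta_j$, where $u_j=1$ for $j<0$, $u_0=C$, and $u_j=0$ for $j>0$.

\emph{The distribution $w_r$.} Fix $r$, and put
\[\Omega_t=\exp(4)\prod_j\exp\{-4+4\min(2,\zeta_j)\},\]
where the product is over the $j\not\equiv r$ strictly between $0$ and $t$. By (\ref{w}) and (\ref{s2}), $w_r'(t)\leqslant w_r'(t)/w_r'(0)\leqslant\Omega_t$. The same bound holds for any admissible window and any convex combination of $\psi$ and $\psi'$. The factors of the product are independent and bounded, and there are at least $|t|/2-1$ of them. Since $E\zeta_j\leqslant C/s$ and $\exp(-4)<1/36$, each has $L^8$ norm at most $1/36$ for large $n$. Thus $\|\Omega_t\|_8\leqslant C6^{-|t|}$.

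We pass from $w_r'$ to $w_r$ in two steps. First move $\psi'$ linearly to $\psi$, keeping the window $T$. By (\ref{s1}), the logarithm of the ratio of the masses at $t$ and $0$ has derivative at most $C\eta|t|$ in absolute value along this path. So the mass at $t$ changes by at most $C\eta\Omega_t(|t|+\sum_v|v|\Omega_v)$. Next shrink the window to $[-l,l]$. This changes the mass at $t$ by at most $\Omega_t\sum_{|v|>l}\Omega_v$ if $|t|\leqslant l$, and by at most $\Omega_t$ otherwise. With $\bar\Omega_t=C2^{|t|}\Omega_t\sum_v2^{|v|}\Omega_v$, we obtain
\begin{equation}
w_r(t),\,w_r'(t)\leqslant\bar\Omega_t,\qquad|w_r'(t)-w_r(t)|\leqslant(\eta+2^{-l})\bar\Omega_t,\qquad\|\bar\Omega_t\|_4\leqslant C3^{-|t|}. \label{wb}
\end{equation}
The last bound follows from the Cauchy--Schwarz inequality.

\emph{The products.} Put $\Phi_{r,t}=\prod_{t<j<r,\ j\equiv r}(u_j+2\zeta_j)-I(r\leqslant0)$. Expanding the products and using (\ref{s1}), (\ref{s2}) and $\eta\leqslant1$ gives
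\begin{equation}
|\phi_r'(t)-\chi_r|\leqslant\Phi_{r,t},\qquad|\phi_r'(t)-\phi_r(t)|\leqslant\eta\Phi_{r,t}. \label{pb}
\end{equation}
Let $\alpha=\max_j\|2\zeta_j\|_\nu\leqslant C/s\leqslant1/4$. If $r\leqslant0$, then $\Phi_{r,t}=0$ unless $t<r$. In that case expansion and independence give
\[\|\Phi_{r,t}\|_\nu\leqslant(1+\alpha)^{r-t}-1\leqslant\alpha2^{|t|-|r|}.\]
If $r>0$, there are at most $\max(-t,0)$ factors with $j<0$, each of norm at most $2$. There are at least $\{r-\max(t,0)\}/2-1$ factors with $j>0$, each of norm at most $1/4$. The factor with $j=0$, if present, has bounded norm. Put $s_r=s$ for $r\leqslant0$ and $s_r=1$ for $r>0$. In both cases,
\begin{equation}
\|\Phi_{r,t}\|_\nu\leqslant C2^{|t|-|r|}/s_r. \label{pn}
\end{equation}

\emph{Summation.} Let $\Xi_r=\sum_t\bar\Omega_t\Phi_{r,t}$. By (\ref{wb}) and (\ref{pb}),
\[|\pi_r'-\chi_r|\leqslant\Xi_r\quad(r\in T),\qquad|\pi_r'-\pi_r|\leqslant(2\eta+2^{-l})\Xi_r\quad(|r|\leqslant l).\]
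Furthermore, $m^{-1/2}\|Q_r(z_r'-\beta_k)\|\leqslant C(s_r+\|e_r\|)$ and $m^{-1/2}\|Q_r(z_r'-z_r)\|\leqslant C\eta$. The variables $\bar\Omega_t$, $\Phi_{r,t}$ and $e_r$ are independent. So by (\ref{wb}) and (\ref{pn}), $Y_r=\Xi_r(s_r+\|e_r\|)$ satisfies $\|Y_r\|_\nu\leqslant C2^{-|r|}$. Both inequalities of the lemma now hold with
\[M_{k,l}=C\sum_rY_r+C2^l\sum_{|r|>l}Y_r.\]
This variable does not depend on the input, and its $L^\nu$ norm is bounded.\hfill$\Box$

\subsect{A.3. Proof of Lemma 3}
Put $H_k=\eta_k+N_k^{-1/2}(1+M_{k,L}+M_{k+1,L}+\|Z_k\|)$. By Lemmas 1--2 and $\|Z_k\|_\nu\leqslant C$, we have $EH_k^\nu\leqslant CN_k^{-\nu/2}$. Hence (\ref{growth}) gives $\sum_kH_k^\nu\to_p0$. Since $\nu\leqslant4$,
\begin{equation}
\max_kH_k\to_p0,\qquad\sum_kH_k^4\to_p0. \label{H}
\end{equation}
We may therefore work on the event of Lemma 1 and assume that $\max_kH_k$ is small. The input actually used at change point $k$ is then $\max(\eta_{k-1},\eta_k)$-admissible with $l=L$. Let $\hat R_k$ be defined as $R_k$, but from the inputs actually used. Since $2^{-L}\leqslant1/p\leqslant CH_k$, Lemma 2 gives
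\begin{equation}
\|\hat R_k\|\leqslant CH_k,\qquad\|\hat R_k-R_k\|\leqslant CH_k(H_{k-1}+H_k+H_{k+1}). \label{R}
\end{equation}

Next, $\|\Gamma_k-\bar Q_k\|\leqslant Cm$, and Lemma 2 gives $\|\hat Q_k-\bar Q_k\|\leqslant Cm(M_{k,L}+M_{k+1,L})$. After division by $n_k$, these three symmetric matrices differ by at most $CH_kN_k^{-1/2}$, and their eigenvalues lie in a fixed compact subinterval of $(0,\infty)$. Inversion and the square root are Lipschitz on such matrices. So $A_k=\Gamma_k^{1/2}\hat Q_k^{-1}\bar Q_k^{1/2}$ satisfies $\|A_k-I_q\|\leqslant CH_kN_k^{-1/2}$.

By (\ref{est}), $B_k=A_k(Z_k+\hat R_k)$ exactly, and $\|Z_k+\hat R_k\|\leqslant CN_k^{1/2}H_k$. Together with (\ref{R}), this yields $\|B-Z-R\|^2\leqslant C\sum_kH_k^4$, and (\ref{H}) finishes the proof.\hfill$\Box$

\subsect{A.4. Proof of Theorem 1}
On $\{\hat K=K\}$ we have $U_n=O_nB$ for a nonrandom matrix $O_n$, and $O_nO_n^T=I_{Kq}$ by the definition of $V_n$. If $\Pi$ is an orthogonal projection, so is $O_n^T\Pi O_n$. It therefore suffices to prove Theorems 1 and 2 with $B$ in place of $U_n$.

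The pair $(Z_k,R_k)$ depends only on the segments $r_k-L\leqslant r\leqslant r_{k+1}+L$, so these pairs form a 1-dependent sequence. By Lemma 2,
\begin{equation}
EZ=ER=0,\qquad\Cov(Z)=I_{(K+1)q},\qquad\|R_k\|_\nu\leqslant CN_k^{-1/2}. \label{ZR}
\end{equation}
For a unit vector $v$, it follows that $E(v^TR)^2\leqslant C/\min_kN_k\to0$. The variable $v^TZ$ is a linear combination of the errors with variance one, and its coefficients are at most $C(\min_kn_k)^{-1/2}$ in absolute value. By Lindeberg's theorem it converges to $N(0,1)$. Lemmas 1 and 3 complete the proof.\hfill$\Box$

\subsect{A.5. Proof of Theorem 2}
(a) Put $X=Z+R$. We first show that
\begin{equation}
\|\Cov(X)-I_{(K+1)q}\|_F^2\leqslant C\sum_kN_k^{-2}\to0. \label{cov}
\end{equation}
If $|j-r_k|=l+1\leqslant L$, then $e_j$ is independent of $\rho_{k,l}^\pm$. Lemma 2 with $\eta=0$ gives
\[\|E\rho_{k,L}^\pm e_j^T\|=\|E(\rho_{k,L}^\pm-\rho_{k,l}^\pm)e_j^T\|\leqslant C2^{-l}.\]
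If $|j-r_k|>L$, this expectation is zero. Now $Z_i$ is a linear combination of the $e_j$, $r_i<j<r_{i+1}$, with coefficients of norm at most $CN_i^{-1/2}$. Summing over $j$ gives $\|ER_kZ_i^T\|\leqslant C(N_kN_i)^{-1/2}$. By (\ref{ZR}), the same bound holds for $ER_kR_i^T$. Both vanish when $|i-k|>1$, which proves (\ref{cov}).

Write $Z_k=\sum_i\alpha_{ki}\varepsilon_i$. Then $\sum_i\|\alpha_{ki}\|^4\leqslant C/n_k$. So along any sequence of indices $k$, $Z_k$ converges in law to $N(0,I_q)$, and $E\|Z_k\|^4$ converges to the corresponding normal moment. This implies convergence in the Wasserstein distance of order four (Villani (2009), Theorem 6.9). Using independent auxiliary randomness for each $k$, we can thus construct from the $Z_k$ independent vectors $G_k\sim N(0,I_q)$ with $\max_k\|Z_k-G_k\|_4\to0$. Let $\Delta=X-G$ and $S=X+G$. The pairs $(\Delta_k,S_k)$ are centred and 1-dependent, $\|S_k\|_4\leqslant C$, and $\epsilon_n=\max_k\|\Delta_k\|_4\to0$.

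Take any sequence of projections $\Pi$ of rank $d\geqslant1$ and of vectors $c$ in the range of $\Pi$. Put $b^2=d+\|c\|^2$. Then
\begin{equation}
\|\Pi X-c\|^2-\|\Pi G-c\|^2=\Delta^T\Pi S-2c^T\Delta. \label{quad}
\end{equation}
The mean of (\ref{quad}) is $\operatorname{tr}[\Pi\{\Cov(X)-I_{(K+1)q}\}]$, which is $o(\sqrt d)$ by (\ref{cov}). The variance of $c^T\Delta$ is at most $3\epsilon_n^2\|c\|^2$.

For the other term, write $\Delta^T\Pi S=\sum_{i,j}\Delta_i^T\Pi_{ij}S_j$ in $q\times q$ blocks. Suppose that the terms $(i,j)$ and $(i',j')$ are correlated. Then one of $i',j'$ is within one of $\{i,j\}$, since otherwise the terms are independent. The other is within one of one of the remaining three indices, since otherwise its factor is centred and independent of the rest. So each term is correlated with a bounded number of others, and
\[\operatorname{Var}(\Delta^T\Pi S)\leqslant C\epsilon_n^2\|\Pi\|_F^2=C\epsilon_n^2d.\]
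Hence (\ref{quad}) is $o_p(b)$.

The variable $\|\Pi G-c\|^2$ is noncentral chi-square with mean $b^2$ and variance between $2b^2$ and $4b^2$. Every subsequence has a further subsequence of one of two kinds.
\begin{itemize}
\item[] Case I. $d$ is constant and $\|c\|$ converges.
\item[] Case II. $b\to\infty$ and, by the central limit theorem, $\|\Pi G-c\|-b$ has a nondegenerate normal limit.
\end{itemize}
In both cases $\|\Pi G-c\|-b$ has a continuous limit law, and the bound on (\ref{quad}) gives $\|\Pi X-c\|-\|\Pi G-c\|\to_p0$. By Lemma 3, the same holds with $B$ in place of $X$. By P\'olya's theorem, the distribution functions of $\|\Pi B-c\|$ and $\|\Pi G-c\|$ differ uniformly by $o(1)$. Since the sequences $\Pi$ and $c$ were arbitrary, (a) follows.

(b) Now $Z$ is exactly standard normal. We first replace $R$ by a vector independent of $Z$. Put $\gamma_k=\sigma\bar Q_k^{-1/2}Z_k$. For $r_k<r<r_{k+1}$,
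\[\Cov(z_r,\gamma_k)=\sigma^2\bar Q_k^{-1}=\Cov(\gamma_k),\]
so the vectors $z_r-\gamma_k$ are jointly independent of $Z$. Let $(\gamma_k')$ be a copy of $(\gamma_k)$ independent of the data. Set $z_r'=z_r-\gamma_k+\gamma_k'$ for $r_k<r<r_{k+1}$, and $z_{r_k}'=z_{r_k}$. Then $(z_r')$ has the law of $(z_r)$ and is independent of $Z$.

Let $R'$ be $R$ computed from $(z_r')$. Since $\|\sqrt m(\gamma_k'-\gamma_k)\|_4\leqslant CN_k^{-1/2}$, the derivation of (\ref{H}) and (\ref{R}) applies with $\sqrt m\|\gamma_k'-\gamma_k\|$ in place of $\eta_k$. It gives $\|R'-R\|\to_p0$.

Write $R'=\sum_{k=1}^KJ_k$, where $J_k$ is the contribution of change point $k$. The $J_k$ are independent and centred, $J_k$ is supported on blocks $k-1$ and $k$, and $\sum_kE\|J_k\|^4\leqslant C\sum_kN_k^{-2}\to0$. Let $\bar J_k=J_kI(\|J_k\|\leqslant1)$. With probability tending to one, $\bar J_k=J_k$ for all $k$. Also $\|E\bar J_k\|\leqslant E\|J_k\|^4$.

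Let $J^o$ and $J^e$ be the sums of the $\bar J_k$ over odd and even $k$, and let a tilde denote an independent copy. We use the second moment computation for normal mixtures (see Ingster and Suslina (2003)). Integrating the squared likelihood ratio shows that one plus the chi-square divergence of the law of $Z+J^o$ from that of $Z$ equals
\begin{align*}
E\exp\{(J^o)^T\tilde J^o\}&=\prod_{k\ \rm odd}E\exp(\bar J_k^T\tilde{\bar J}_k)\\
&\leqslant\prod_{k\ \rm odd}\big\{1+\|E\bar J_k\|^2+(E\|\bar J_k\|^2)^2\big\}\to1.
\end{align*}
Here we used the disjointness of the supports and $\exp(x)\leqslant1+x+x^2$ for $|x|\leqslant1$. The same holds for $J^e$.

Adding an independent vector does not increase total variation distance. By the triangle inequality, the law of $Z+J^o+J^e$, and hence that of $Z+R'$, is within $o(1)$ of the standard normal law in total variation. A maximal coupling gives a standard normal vector that equals $Z+R'$ with probability tending to one. Since $\|B-Z-R'\|\to_p0$, (b) follows.\hfill$\Box$

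\subsect{A.6. Proof of Theorem 3}
Let $h=\max(h_0,\lceil\kappa^{-2}\rceil)$. By (\ref{detect}), $h\kappa^2\leqslant C$ and $h=o(\bar n)$. For $\omega\in\{0,1\}^K$, place the change points at $a_k=\lfloor k\bar n\rfloor+h\omega_k$. The quantities $\Gamma_k$, $V_n$ and $\delta^*$ now depend on $\omega$. Fix a unit vector $u$, and draw the coefficients independently as
\[\beta_k\sim N\big((-1)^k\kappa u,\ \sigma^2\Gamma_k^{-1}\big).\]
Let $P_\omega$ be the joint law of the coefficients and the data $y$, and let $\delta^0=E\delta$. Since
\[\max_k\|\beta_k-E\beta_k\|=O_p\big(\sqrt{\log(2K)/\bar n}\big)=o_p(\kappa),\]
the parameter lies in $\Theta_n$ with probability tending to one, uniformly in $\omega$. We bound $D=V_n^{-1/2}(\check\delta-\delta^*)$ from above and from below.

\emph{Upper bound.} This step is a version, for growing dimension, of the asymptotic uniqueness of efficient estimators (H\'ajek (1972)). Let $d=Kq$ and $\vartheta=V_n^{-1/2}(\delta-\delta^0)\sim N(0,I_d)$. Under $P_\omega$, the law of $\delta$ given $y$ is $N((\delta^0+\delta^*)/2,V_n/2)$. Hence $g=V_n^{-1/2}(\delta^*+\delta^0-2\delta)/\sqrt2$ is standard normal and independent of $y$, and
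\begin{equation}
V_n^{-1/2}(\check\delta-\delta)-\vartheta=D+\sqrt2\,g. \label{id}
\end{equation}
Let $F_d(x)$ be the probability that a chi-square variable with $d$ degrees of freedom and noncentrality $x$ is at most $d$. We compute in two ways the probability that (\ref{id}) has squared norm at most $2d$. Conditioning on the coefficients and using the hypothesis with $\Pi=I_d$ and $c=\vartheta$ gives
\[P(\|G-\vartheta\|^2\leqslant2d)+o(1)=F_d(0)+o(1),\]
where $G$ is standard normal and independent of $\vartheta$. Conditioning on $y$ gives $E_\omega F_d(\|D\|^2/2)$. Thus $E_\omega\{F_d(0)-F_d(\|D\|^2/2)\}\to0$ uniformly in $\omega$.

Each $F_d$ is strictly decreasing. For $\epsilon>0$, the central limit theorem gives $F_d(0)-F_d(\epsilon\sqrt d)\to P\{0<N(0,1)<\epsilon/\sqrt2\}$ as $d\to\infty$. So this difference has a positive infimum over $d\geqslant1$. Consequently,
\begin{equation}
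\max_\omega P_\omega(\|D\|^2>\epsilon\sqrt K)\to0\quad\mbox{for every }\epsilon>0. \label{up}
\end{equation}

\emph{Lower bound.} We use Assouad's pairing argument (see Tsybakov (2009)). Let $\omega$ and $\omega'$ differ only in that $\omega_k=0$ and $\omega_k'=1$. Let $\mathcal H$ be the set of $h$ observations that change regime, and put $Q=\sum_{i\in\mathcal H}x_ix_i^T$. The two priors differ only in the covariances of $\beta_{k-1}$ and $\beta_k$, all of whose eigenvalues are of order $1/\bar n$. By the chain rule, the Kullback--Leibler divergence satisfies
\[{\rm KL}(P_\omega,P_{\omega'})\leqslant C+E_\omega(\delta_k^TQ\delta_k)/(2\sigma^2)\leqslant C+Ch(\kappa^2+1/\bar n)\leqslant C.\]
The inequality $\int\min(dP,dP')\geqslant\frac12\exp\{-{\rm KL}(P,P')\}$ (Tsybakov (2009), Lemma 2.6) gives $\int\min(dP_\omega,dP_{\omega'})\geqslant c_0$ for a constant $c_0>0$.

The statistic $\delta_k^*(\omega)-\delta_k^*(\omega')$ is linear in $y$. The observations in $\mathcal H$ enter it through
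\[\{\Gamma_k(\omega)^{-1}+\Gamma_{k-1}(\omega')^{-1}\}\sum_{i\in\mathcal H}x_iy_i.\]
Given the coefficients, it is therefore normal with covariance at least $h(C\bar n^2)^{-1}I_q$. So for a small constant $c_1>0$, its norm is below $2c_1\sqrt h/\bar n$ with $P_\omega$-probability at most $c_0/2$. Let
\[\mathcal A_k(\omega)=\{\|\check\delta_k-\delta_k^*(\omega)\|\geqslant c_1\sqrt h/\bar n\}.\]
Outside that exceptional event, $\mathcal A_k(\omega)$ or $\mathcal A_k(\omega')$ occurs. Hence $P_\omega\{\mathcal A_k(\omega)\}+P_{\omega'}\{\mathcal A_k(\omega')\}\geqslant c_0/2$.

Summing over $k$ and averaging over $\omega$, we find an $\omega$ with $\sum_kP_\omega\{\mathcal A_k(\omega)\}\geqslant c_0K/4$. As there are only $K$ events, at least $c_0K/8$ of them occur with probability at least $c_0/8$. Since $V_n\leqslant(C/\bar n)I_d$, we then have
\[\|D\|^2\geqslant\frac{Kh}{C\bar n}\geqslant\frac K{C\bar n\kappa^2}.\]
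Comparison with (\ref{up}) gives $\sqrt K/(\bar n\kappa^2)\to0$, which is (\ref{sharp}).\hfill$\Box$

\subsect{A.7. Proof of Corollary 1}
Necessity is Theorem 3. If (\ref{sharp}) holds, then $f_n=\bar n\kappa^2/\sqrt K\to\infty$. Take $m=\lceil\sqrt{f_n}/\kappa^2\rceil$ and $\lambda=\kappa/3$. Then $m\to\infty$ and $m\lambda^2\to\infty$. On $\Theta_n$, every $N_k$ is of exact order $\sqrt{Kf_n}$, so $\sum_kN_k^{-2}=O(1/f_n)$. Also $n/m=O(K\min_kN_k)=o(\min_kN_k^3)$, so Assumption C3 holds. Theorem 2(a) applies along every sequence of parameters in $\Theta_n$, and hence uniformly.\hfill$\Box$

\subsect{A.8. Proof of Proposition 1}
For permitted locations $t$, with $t_0=0$ and $t_{K+1}=n$, put
\[u_k(t)=\sum_{t_k<i\leqslant t_{k+1}}(y_i-\beta_k),\qquad S(t)=\sum_k\beta_ku_k(t).\]
The residual sum of squares is
\[\sum_iy_i^2-n-2S(t)-\sum_k\frac{u_k(t)^2}{t_{k+1}-t_k}.\]
The $u_k(a)$ are independent $N(0,\bar n)$, and $\max_{k,t}|u_k(t)-u_k(a)|=O_p(h\sqrt{\log n})=o_p(\sqrt{\bar n})$. So the last sum is $K+o_p(K)$ uniformly in $t$, and $S(\check a)\geqslant\max_tS(t)-o_p(K)$.

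Moving $t_k$ from $a_k$ to $a_k+1$ adds $-2\beta_ky_{a_k+1}$ to $S$. These increments are i.i.d.\ $N(-2,4)$, and their positive parts have mean $c_2>0$. Making only the favourable moves shows that $S(\check a)\geqslant S(a)+c_2K+o_p(K)$. The fitted means $\check\beta_k$ therefore satisfy
\begin{align*}
\frac{\bar n}{\sqrt n}\sum_k\beta_k(\check\beta_k-\beta_k)&=\frac{S(\check a)+O_p(hK/\sqrt{\bar n})}{\sqrt n}\\
&\geqslant\frac{S(a)}{\sqrt n}+\{c_2+o_p(1)\}\frac K{\sqrt n}.
\end{align*}
Since $K$ is odd, the left side equals $-\bar nn^{-1/2}\sum_{k\ \rm odd}(\check\delta_k-\delta_k)$. The same contrast for the oracle is $S(a)/\sqrt n\sim N(0,1)$, so the left side is $v_n^TV_n^{-1/2}(\check\delta-\delta)$ for a unit vector $v_n$. If $\liminf K/\sqrt n>0$, it cannot converge to $N(0,1)$.\hfill$\Box$

\sect{References}
\begin{description}
\item Bai, J., and Perron, P. (1998). Estimating and Testing Linear Models with Multiple Structural Changes, \emph{Econometrica}, 66, 47--78.
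\item Casini, A., and Perron, P. (2022). Generalized Laplace Inference in Multiple Change-Points Models, \emph{Econometric Theory}, 38, 35--65.
\item Cho, H., and Kirch, C. (2022). Two-Stage Data Segmentation Permitting Multiscale Change Points, Heavy Tails and Dependence, \emph{Annals of the Institute of Statistical Mathematics}, 74, 653--684.
\item Elliott, G., and M\"uller, U.K. (2014). Pre and Post Break Parameter Inference, \emph{Journal of Econometrics}, 180, 141--157.
\item H\'ajek, J. (1972). Local Asymptotic Minimax and Admissibility in Estimation, \emph{Proceedings of the Sixth Berkeley Symposium}, 1, 175--194.
\item Ibragimov, I.A., and Has'minskii, R.Z. (1981). \emph{Statistical Estimation: Asymptotic Theory}, Springer.
\item Ingster, Yu.I., and Suslina, I.A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}, Springer.
\item Jin, B., Wu, Y., and Shi, X. (2016). Consistent Two-Stage Multiple Change-Point Detection in Linear Models, \emph{Canadian Journal of Statistics}, 44, 161--179.
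\item Nemirovsky, A.S., and Yudin, D.B. (1983). \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley.
\item Portnoy, S. (1988). Asymptotic Behavior of Likelihood Methods for Exponential Families when the Number of Parameters Tends to Infinity, \emph{The Annals of Statistics}, 16, 356--366.
\item Qian, J., and Su, L. (2016). Shrinkage Estimation of Regression Models with Multiple Structural Changes, \emph{Econometric Theory}, 32, 1376--1433.
\item Shi, X., Wu, Y., and Jin, B. (2011). A Novel Approach for Fast Detection of Multiple Change Points in Linear Models, arXiv:1101.4185.
\item Tsybakov, A.B. (2009). \emph{Introduction to Nonparametric Estimation}, Springer.
\item Verzelen, N., Fromont, M., Lerasle, M., and Reynaud-Bouret, P. (2023). Optimal Change-Point Detection and Localization, \emph{The Annals of Statistics}, 51, 1586--1610.
\item Villani, C. (2009). \emph{Optimal Transport: Old and New}, Springer.
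\item Zou, C., Wang, G., and Li, R. (2020). Consistent Selection of the Number of Change-Points via Sample-Splitting, \emph{The Annals of Statistics}, 48, 413--439.
\end{description}
\end{document}
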